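# MAX-consensus with one last message needs logarithmically many bits to settle quickly after every history

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to compute a maximum in an open system of anonymous agents that gossip in uniformly random pairs, when each leaving agent sends a last message to one other agent. The algorithm of Abdelrahim, Hendrickx and Heemels uses an unbounded counter. Once the system closes with $n$ agents, it settles in $O(n\log n)$ expected steps, meaning that no wrong estimate can occur any more. We show that every almost surely correct algorithm with time-invariant rules and $s$ states has, for $n\ge128s^4$, a history after which settling takes more than $n^2/(1200s^5)$ steps with probability at least $1/2$. With $o(\log n)$ bits per agent, the worst-case settling time is therefore at least $n^{2-o(1)}$, which four states already achieve for binary values. For binary values and a known size bound $n$, fast settling requires exactly $\Theta(\log n)$ bits. We also extend the lower bound to last messages with several recipients.

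## I. Introduction

Computing a maximum is among the easiest tasks for a closed multi-agent system. Two agents that meet keep the larger of their estimates, and on a complete graph of $n$ agents everyone is correct after $O(n\log n)$ expected steps [2]. In an open system, the agent holding the maximum may leave, and its value must then be forgotten.

Abdelrahim, Hendrickx and Heemels [1] showed that a single last message from each leaving agent restores the performance of the closed system. Whatever happened before, their algorithm reaches the correct value in $O(n\log n)$ expected steps after the last arrival or departure, and it can never lose that value. We say that it *settles*. The price is a counter that can grow without bound, even if the system stays small.

In this paper, we determine how far this memory can be reduced. We consider all algorithms with time-invariant, possibly randomized, rules that are almost surely correct. With $s$ states and $n\ge128s^4$, the worst-case settling time is $\Omega(n^2/s^5)$ (Theorem 1). This holds even if the values are binary and the algorithm is designed for systems of at most $n$ agents. Settling in $n^{2-\varepsilon}$ steps thus requires $n^{\Omega(\varepsilon)}$ states. Informing $r$ agents at each departure does not help as long as $r\log s=o(\log n)$. A short algorithm with $8n^4$ states shows that the logarithmic number of bits is tight for binary values (Theorem 2).

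The maximum of changing values has been tracked in other communication models, see, e.g., [3], [4]. The present model is an open version of population protocols [5], where the binary problem is called source detection. Dudek and Kosowski [6] solve it quickly with constant memory, but allow persistent errors.

The closest lower bounds concern closed populations and rest on the transition ordering lemma of [7]. Constant-state leader election needs $\Omega(n^2)$ steps to settle [8]. Fast leader election and majority need $\Omega(\log\log n)$ states [9], and fast majority needs $\Omega(\log n)$ states under additional assumptions [10]. These arguments lose at least an exponential factor in $s$, so they stop at logarithmically many *states*. Our main contribution is an argument whose loss is polynomial, and which therefore reaches logarithmically many *bits*. The bound of $n$ states for self-stabilizing leader election [11] is of a different kind, as it holds regardless of speed.

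Several ingredients have precedents. Doty and Eftekhari [12] observed that silent departures can create arbitrary configurations, and Lemma 1 adapts this to announced ones. Lemma 2 is a quantitative instance of the fact that a semigroup of integer vectors contains all points of its lattice deep inside its cone [15]. Eliminating states one at a time comes from [7], [8], [10], and buffers of spare agents are used in [13], [14]. We avoid the exponential loss by rounding a fractional execution after each elimination. When this process gets stuck, linear programming duality shows that the algorithm is slow.

Sections II and III give the notation and the problem. Section IV proves the lower bound, Section V shows its tightness, and Section VI discusses what remains open.

## II. Notation

Let $\mathbb N=\{0,1,\dots\}$. Multisets over a finite set $Q$ are vectors in $\mathbb N^Q$, and $q\in Q$ is identified with its unit vector. We write $|X|$ for the sum of the entries of $X$ and $\mathbf 1_S$ for the indicator vector of $S$. Inequalities, maxima, minima and roundings of vectors are entrywise.

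We use two classical facts about finitely many vectors $\Delta_\alpha\in\mathbb R^Q$.

- *Carathéodory's theorem.* Every nonnegative combination of the $\Delta_\alpha$ is a nonnegative combination of at most $|Q|$ of them.
- *Farkas' lemma.* If no $z\ge0$ satisfies $\sum_\alpha z_\alpha\Delta_\alpha\le v$, then some $\varphi\ge0$ satisfies $\varphi\cdot v<0$ and $\varphi\cdot\Delta_\alpha\ge0$ for all $\alpha$.

## III. Problem statement

Each agent $i$ has a constant value $x_i\in\{0,1\}$ and an estimate $y_i$ of MAX, the largest value present. Both are determined by its state. A lower bound for these values also applies to any larger set of values. At each step, the environment chooses one of three events.

1. *Arrival.* An agent joins, in a state given by the joining rule from its value. The agents present at time 0 use the same rule.
2. *Departure.* An agent leaves and sends its state to a uniformly random ordered list of $r$ distinct remaining agents. Each recipient updates its state from its own state, the message and its rank in the list. Departures occur only when at least $r$ agents remain.
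3. *Gossip.* A uniformly random ordered pair of distinct agents update their states from their two current states.

The case $r=1$ is the setting of [1, Section IV].

**Assumption 1.** All agents use the same time-invariant rules, which may be randomized, on a set of at most $s$ states.

A *history* is a finite sequence of events together with possible outcomes of all random choices, where *possible* means of positive probability. Its *size* is the largest number of agents simultaneously present. A *configuration* is the multiset of the states of the agents present.

**Definition 1.** An algorithm is *eventually correct up to size $n$* if the following holds after every history of size at most $n$ that ends with at least two agents. If only gossips occur from then on, then almost surely all estimates equal MAX from some time on.

The rules may depend on $n$, and nothing is required of larger systems.

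**Definition 2.** A configuration is *settled* if all estimates equal MAX after every possible sequence of zero or more gossips. The *settling time* $\tau$ after a history is the number of gossips until the configuration is settled, when no further agent joins or leaves.

This is called stabilization time in population protocols. If gossips can never destroy a correct consensus, $\tau$ is simply the time needed to reach that consensus. The counter algorithm of [1] has this property, and the proof of [1, Theorem 1] gives $\mathbb E(\tau)\le2(n-1)\sum_{k=1}^{n-1}1/k$ after every history ending with $n$ agents.

## IV. Few states are available

Let
$$m=\binom{s+r-1}{r},\qquad \lambda=\frac1{32rm^2},\qquad K=\frac{2s}{\lambda}=64rsm^2 .$$
Since both values occur, $s\ge2$, and hence $m\ge\max(r,s)$. For $r=1$ we have $m=s$. Throughout this section, the algorithm satisfies Assumption 1 and is eventually correct up to a size $n\ge2Ks$.

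We discard all states except the *producible* ones. These form the smallest set that contains the possible joining states and is closed under the possible outcomes of the other two rules. Let $Q$ be the set of producible states of value 0, so that $|Q|\le s-1$.

A *transition* $\alpha:a+b\to c+d$ is a possible gossip between states of $Q$. We put $I_\alpha=a+b$, $O_\alpha=c+d$ and $\Delta_\alpha=O_\alpha-I_\alpha$.

We first show that departures can create many configurations in which all values are 0. Correctness forbids any of them from turning into a part of a settled configuration with MAX $=1$. From this obstruction we extract a weight that gossips destroy only slowly.

### A. Configurations created by departures

**Lemma 1.** *Fix $r$ agents present, called collectors, and a producible state $q$. The history has a possible continuation, with at most $s$ additional agents at any time, whose only net effects are to add one agent in state $q$ and to update the collectors. The collectors do not gossip, and the messages and ranks that the $i$th collector receives depend only on $q$ and $i$.*

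**Proof.** Order the producible states so that each is a joining state or results from two earlier states, its parents. We show by induction that the $k$th state needs at most $k$ additional agents. A joining state needs one arrival. For any other state, create the two parents one after the other, with at most $1+(k-1)$ additional agents.

If $q$ results from a gossip, the parents gossip, and the one that is not needed leaves and informs the collectors. If $q$ results from a departure, one parent leaves. It informs the other parent, with the required rank, and the first $r-1$ collectors. $\square$

Let $R\subseteq\mathbb N^Q$ consist of $0$ and of every $X$ that is the entire final configuration of a history of size at most $|X|+s$. The set $R$ is closed under gossips. It is also closed under addition, since a second history can be run among newcomers while the first group is idle.

**Lemma 2.** *There are a subgroup $L\subseteq\mathbb Z^Q$ of index at most $m$, containing every $\Delta_\alpha$, and a vector $B\in\mathbb N^Q$ with $|B|=24rm^2$, such that*
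$$X\in L\ \text{ and }\ X\ge B\quad\Longrightarrow\quad X\in R .$$

In words, among configurations containing $B$, the last messages enforce nothing more than a congruence with at most $m$ classes.

**Proof.** Let $\mathcal H=\{H\in\mathbb N^Q:|H|=r\}$, so that $|\mathcal H|\le m$. A group of $r$ newcomers gives some $H_0\in\mathcal H\cap R$. Fixing possible outcomes for the collectors in Lemma 1 gives maps $f_q:\mathcal H\to\mathcal H$, $q\in Q$, such that for $X\ge0$,
$$X+H\in R\quad\Longrightarrow\quad X+q+f_q(H)\in R. \tag{1}$$
Iterating from $H_0$, we find for every $M\in\mathbb N^Q$ some $H\in\mathcal H$ with $M+H\in R$. In particular, each $H\in\mathcal H$ has a companion $\bar H\in\mathcal H$ with $H+\bar H\in R$.

*(a) The subgroup.* Call $U\in R$ *short* if $|U|\le2r+1$, and let $L$ be generated by the short vectors. Let $\|v\|$ be the least number of terms in an expression of $v$ as a signed sum of short vectors, with $\|v\|=\infty$ outside $L$.

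For a transition $\alpha$, choose $H$ with $I_\alpha+H\in R$. Both $I_\alpha+H$ and $O_\alpha+H$ are short, so $\Delta_\alpha\in L$.

Let $g_q(H)$ be the companion of $f_q(\bar H)$. By (1), the four vectors
$$\bar H+q+f_q(H),\qquad \bar H+H,\qquad g_q(H)+f_q(\bar H),\qquad H+q+f_q(\bar H)$$
are short. Subtracting them in pairs gives
$$\|f_q(H)-H+q\|\le2,\qquad \|g_q(H)-H-q\|\le2. \tag{2}$$
Modulo $L$, the map $f_q$ thus subtracts $q$ and the map $g_q$ adds $q$. Since $H_0\in L$, every coset of $L$ meets $\mathcal H$, and the index is at most $m$. Moreover, each application of (1) adds an element of $L$, so
$$\text{every } M\in\mathbb N^Q \text{ has some } H\in\mathcal H\text{ with } M+H\in R\cap L. \tag{3}$$

*(b) Congruent elements of $\mathcal H$ are joined by small steps.* Let $\mathcal G_k$ be the graph on $\mathcal H$ that joins $H$ and $H'$ when $\|H-H'\|\le k$. Its number of components is at most $m$ and does not increase with $k$. There is therefore a $k\in\{4r+4,4r+8,\dots,4r+4m\}$ for which $\mathcal G_k$ and $\mathcal G_{k+4}$ have the same components. Fix this $k$.

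By (2), each $f_q$ and $g_q$ increases $\|H-H'\|$ by at most 4, so it induces a map on the components. Also by (2), if a composition $h$ of $j$ such maps has nominal displacement $v$ (counting $+q$ for $g_q$ and $-q$ for $f_q$), then
$$\|h(H)-H-v\|\le2j. \tag{4}$$
Since $k\ge8$, the induced maps commute, and those of $f_q$ and $g_q$ are inverse to each other. They define an action of $\mathbb Z^Q$ on the components.

A short vector acts trivially, because (4) gives $\|h(H)-H\|\le2(2r+1)+1\le k$ for the corresponding composition. Hence all of $L$ acts trivially. On the other hand, (4) with $j=2r$ shows that the vector $H'-H$ sends the component of $H$ to that of $H'$. Thus $H$ and $H'$ lie in the same component whenever $H'-H\in L$.

*(c) The vector $B$.* Take a spanning forest of $\mathcal G_k$. For each edge, write the difference of its endpoints as a signed sum of at most $k$ short vectors. Let $B_0$ be the sum of all these short vectors, with multiplicity and without signs. Then $B_0\in L$ and
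$$|B_0|\le(m-1)k(2r+1)\le24rm(m-1).$$
If $H'-H\in L$, sum the expressions along the forest path from $H$ to $H'$. This writes $B_0+H'-H$ as a sum of short vectors with coefficients in $\{0,1,2\}$, so it belongs to $R$.

Choose $B\ge B_0+H_0$ with $|B|=24rm^2$, and let $X\in L$ satisfy $X\ge B$. Apply (3) to $M=X-B_0-H_0$. The resulting $H$ satisfies $H_0-H=X-B_0-(M+H)\in L$. Therefore
$$X=(B_0+H_0-H)+(M+H)\in R. \qquad\square$$

### B. A weight that gossips destroy slowly

Fix a settled configuration of $n$ agents with MAX $=1$, and let $Y\in\mathbb N^Q$ count its agents of value 0.

Write $M\rightsquigarrow M'$ if some $X\ge M$ in $\mathbb N^Q$ can be turned into $M'$ by gossips. This relation is compatible with addition. It is also transitive, because the extra agents needed for a second stage can stay idle during the first.

A transition is *within* $S\subseteq Q$ if its four states lie in $S$. A state $q\in S$ is *$\mu$-cheap in $S$* if there are real numbers $z_\alpha\ge0$, indexed by the transitions within $S$, such that
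$$q+\sum_\alpha z_\alpha\Delta_\alpha\le\mu Y .$$
The next lemma rounds such fractional executions. The size of its remainder does not depend on $M$.

**Lemma 3.** *Suppose that every state of $S$ is $\lambda$-cheap in $S$, and let $M\in\mathbb N^Q$ be supported on $S$. Then $M\rightsquigarrow Y'+M'$ for some $Y',M'\in\mathbb N^Q$, where $Y'\le\lambda|M|Y$, $M'$ is supported on $S$, and $|M'|\le4s$.*

**Proof.** Summing the inequalities for the elements of $M$ gives a nonnegative combination $D=\sum z_\alpha\Delta_\alpha$ of transitions within $S$ with $M+D\le\lambda|M|Y$. By Carathéodory's theorem, we may assume that at most $s$ coefficients are positive. All sums below run over these.

The integer vector $X_0=\max(M,\lceil-D\rceil)$ is supported on $S$ and satisfies
$$0\le X_0+D\le\lambda|M|Y+\mathbf 1_S .$$
Start from $X_0+\sum O_\alpha\ge M$. Let a parameter $\theta$ increase from 0 to 1, and perform $\alpha$ whenever $\theta z_\alpha$ is a positive integer, breaking ties arbitrarily. Let $u_\alpha\in[0,1]$ be $\theta z_\alpha$ minus the number of times $\alpha$ has been performed. The current vector is
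$$(X_0+\theta D)+\sum_\alpha\big((1-u_\alpha)O_\alpha+u_\alpha I_\alpha\big).$$
The first term is nonnegative by convexity, and $u_\alpha=1$ just before $\alpha$ is performed. The agents $I_\alpha$ are thus present when they are needed.

The final vector $F$ is supported on $S$ and satisfies $F\le\lambda|M|Y+\mathbf 1_S+\rho$, with $\rho\ge0$ and $|\rho|\le2s$. Take $Y'=\min(F,\lfloor\lambda|M|Y\rfloor)$. Then $M'=F-Y'\le2\cdot\mathbf 1_S+\rho$. $\square$

**Lemma 4.** *There is a weight $\psi:Q\to[0,1]$ such that $\max_q\psi(q)=1$, $\psi\cdot Y\le K$, and every transition $a+b\to c+d$ satisfies*
$$\psi(a)+\psi(b)-\psi(c)-\psi(d)\le2\psi(a)\psi(b). \tag{5}$$

**Proof.** Let $S_0=\{q:\lambda Y(q)\ge1\}$. Its states are $\lambda$-cheap in $S_0$, with $z=0$. Given $S_j$, look for a transition $a+b\to c+d$ such that
$$a\notin S_j,\qquad b,c,d\in S_j,\qquad a\text{ is $\lambda$-cheap in }S_j\cup\{a\}.$$
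If there is one, set $S_{j+1}=S_j\cup\{a\}$. The process stops at some $S=S_\ell$ with $\ell\le s-1$. For every $j$, all states of $S_j$ are $\lambda$-cheap in $S_j$.

*(a) The set $S$ is not all of $Q$.* Suppose that $S=Q$. Apply Lemma 3 in $S_\ell$ to the vector $B$ of Lemma 2, which leaves a remainder of at most $4s$ agents.

The last state $a$ added satisfies $a\rightsquigarrow c+d$ with $c,d\in S_{\ell-1}$. Replacing each copy of $a$ in the remainder gives at most $8s$ agents with states in $S_{\ell-1}$. Lemma 3, now in $S_{\ell-1}$, brings the remainder back to at most $4s$. Continue in this way down to $S_0$. The last remainder is at most $4s\lambda Y$, by the definition of $S_0$. Hence gossips turn some $X\ge B$ into a vector
$$F\le\lambda(|B|+8s\ell+4s)Y\le\lambda(24rm^2+8m^2-4m)Y\le(1-4m\lambda)Y .$$

Each added state satisfies $a\equiv c+d-b$ modulo $L$, so $S_0$ generates $\mathbb Z^Q/L$. In a group of order at most $m$, every element is a sum of fewer than $m$ generators: take a shortest path in the directed Cayley graph. There is thus a $W\in\mathbb N^Q$, supported on $S_0$, with $|W|<m$ and $X+W\in L$. Lemma 2 gives $X+W\in R$, and consequently
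$$F+W\in R,\qquad F+W\le(1-3m\lambda)Y .$$

Since $\lambda n\ge1$, the history producing $F+W$ has size at most $(1-3m\lambda)n+s\le n$. It ends with at least $|B|\ge2$ agents, all of value 0. But $F+W\le Y$, so any sequence of gossips from $F+W$ can be replayed inside the settled configuration. All estimates therefore equal 1 forever, contradicting eventual correctness.

*(b) Definition of the weight.* Let $q\in S$ be a state that is not $(\lambda/2)$-cheap in $S$. Farkas' lemma with $v=(\lambda/2)Y-q$ gives, after scaling, a vector $\varphi_q\ge0$ with
$$\varphi_q(q)=1,\qquad\varphi_q\cdot Y<2/\lambda,\qquad\varphi_q\cdot\Delta_\alpha\ge0\ \text{ for all }\alpha\text{ within }S .$$
Let $\varphi$ be the sum of these vectors. Put $\psi=\min(1,\varphi)$ on $S$ and $\psi=1$ outside $S$. By (a), $\max\psi=1$. Since $Y(q)<1/\lambda$ outside $S$,
$$\psi\cdot Y\le\frac{2|S|}{\lambda}+\frac{|Q\setminus S|}{\lambda}\le K .$$

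*(c) Proof of (5).* If $a,b\notin S$, the right-hand side equals 2 and there is nothing to prove. Otherwise, say $b\in S$. We claim that
$$\psi(c)+\psi(d)\ge\min\big(1,\psi(a)+\psi(b)\big). \tag{6}$$
There are three cases.

- If $c$ or $d$ lies outside $S$, it has weight 1.
- If all four states lie in $S$, then (6) follows from $\varphi(c)+\varphi(d)\ge\varphi(a)+\varphi(b)$.
- If $a\notin S$ and $c,d\in S$, then $c$ and $d$ are not both $(\lambda/2)$-cheap in $S$. Otherwise $a+\Delta_\alpha\le c+d$ would make $a$ $\lambda$-cheap in $S\cup\{a\}$, and the process would not have stopped. So $c$ or $d$ has weight 1.

Finally, (6) implies (5), because $u+v-\min(1,u+v)\le uv$ for $u,v\in[0,1]$. $\square$

### C. Settling time

**Theorem 1.** *Consider an algorithm that satisfies Assumption 1 and is eventually correct up to size $n\ge128rs^2m^2$, where $m=\binom{s+r-1}{r}$. There is a history of size $n$, ending with $n$ agents, after which*
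$$\mathbb P(\tau\le t)\le\frac{600\,rs^3m^2\,t}{n^2}\qquad\text{for all }t\ge0 .$$
*In particular, if $r=1$ and $n\ge128s^4$, then $\tau>n^2/(1200s^5)$ with probability at least $1/2$.*

**Proof.** Start with $r$ collectors, exactly one of which has value 1. Use Lemma 1 to create $2K$ agents in each state of $Q$. This needs at most $r+2K(s-1)+s\le n$ agents at any time. Then let agents of value 0 join until $n$ agents are present.

Let $C_j\in\mathbb N^Q$ count the agents of value 0 after $j$ further gossips. The weight of Lemma 4 depends on the settled configuration eventually reached, so we bound it by quantities known at time $j$. Give an agent in state $q\in Q$ the *mark* $\min(1,2K/C_j(q))$, and give the agent of value 1 the mark 1. The marks $w_1,\dots,w_n$ sum to at most $2K(s-1)+1\le2Ks$.

Let $\xi_j$ be twice the product of the marks of the next pair to gossip. By the Cauchy–Schwarz inequality, $\sum_{i\ne i'}w_iw_{i'}\le(1-1/n)(\sum_iw_i)^2$. Therefore
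$$\mathbb E(\xi_j)\le\frac{8K^2s^2}{n^2}. \tag{7}$$

We may assume that $t$ is an integer. Consider any outcome with $\tau\le t$, and let $\psi$ be the weight given by Lemma 4 for $Y=C_\tau$. Then $\psi\cdot C_0\ge2K$ and $\psi\cdot C_\tau\le K$. Let $\sigma<\tau$ be the last index before $\tau$ with $\psi\cdot C_\sigma\ge2K$. One gossip involves two agents, so $\psi\cdot C_{\sigma+1}\ge2K-2$.

For $\sigma<j<\tau$ we have $\psi(q)C_j(q)<2K$, so the weight of each agent of value 0 is at most its mark. By (5), a gossip between two such agents lowers $\psi\cdot C_j$ by at most $\xi_j$. A gossip with the agent of value 1 lowers it by at most the weight of the partner, which is also at most $\xi_j$. Hence
$$\tau\le t\quad\Longrightarrow\quad\sum_{j<t}\xi_j\ge K-2 .$$
The event on the right does not involve $\psi$. By (7), Markov's inequality and $K\ge18$, its probability is at most
$$\frac{8K^2s^2t}{(K-2)n^2}\le\frac{9Ks^2t}{n^2}=\frac{576\,rs^3m^2t}{n^2}. \qquad\square$$

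**Remark 1.** We have $r,s\le m\le\min(s^r,(r+1)^s)$. The worst-case expected settling time is thus at least $n^{2-o(1)}$ whenever $r\log s=o(\log n)$. The same holds with a constant number of states and $r=n^{o(1)}$ recipients.

**Remark 2.** The theorem also covers algorithms with infinitely many states, provided that at most $s$ of them occur in histories of size at most $n$. If more than $s$ states were producible, the proof of Lemma 1 would create each of $s+1$ distinct states with at most $r+s+1\le n$ agents.

## V. Polynomially many states are available

### A. Algorithm description

To show that Theorem 1 gives the right order for the number of bits, let $r=1$ and suppose that a bound $N\ge2$ on the size is known. We combine quantized averaging [17] with a handoff at departure, as in [16], and perform the handoff modulo an integer. Set
$$A=2N^2,\qquad p=4N^4,\qquad\mathcal F=\{pj/k:\ j\in\mathbb Z,\ k\in\{1,\dots,N\}\}.$$
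Each agent stores its value and an integer $w_i\in\{0,\dots,p-1\}$.

**Algorithm 1.**

1. A joining agent sets $w_i=Ax_i$.
2. If agent $\ell$ leaves and informs $i$, then $w_i\leftarrow(w_i+w_\ell-Ax_\ell)\bmod p$.
3. In a gossip, $w_i$ and $w_j$ become the floor and the ceiling of their average.
4. The estimate is $y_i=0$ if $w_i$ is at distance less than $N$ from $\mathcal F$, and $y_i=1$ otherwise.

### B. Eventual correctness and settling time

**Theorem 2.** *For binary values, Algorithm 1 uses at most $8N^4$ states and is eventually correct up to size $N$. After every history ending with $2\le n\le N$ agents, $\mathbb E(\tau)\le2\lceil n\ln(32N^9)\rceil$.*

**Proof.** Let $h$ be the number of agents of value 1. All events preserve the congruence $\sum_iw_i\equiv Ah\pmod p$. Once the system is closed, the mean of the $w_i$ is therefore a constant $\bar w=pj/n+Ah/n$ with $j\in\mathbb Z$.

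If $h=0$, then $\bar w\in\mathcal F$. If $h\ge1$, then $2N\le Ah/n\le A$. Distinct points of $\mathcal F$ are at least $p/N^2=2A$ apart, so $\bar w$ is then at distance at least $2N$ from $\mathcal F$. In both cases, all estimates are correct once $\max_i|w_i-\bar w|<N$. Gossips preserve this inequality, so such a configuration is settled.

Let $V=\sum_i(w_i-\bar w)^2$, which is at most $Np^2$. A gossip changes $V$ by at most $\frac12-\frac12(w_i-w_j)^2$, and the mean of $(w_i-w_j)^2$ over pairs is $2V/(n-1)$. After $t$ gossips,
$$\mathbb E(V)\le Np^2e^{-t/(n-1)}+\frac{n-1}2 .$$
For $t=\lceil n\ln(32N^9)\rceil$, this is at most $N/2$. Then $V<N^2$, and the configuration is settled, with probability at least $1-1/(2N)$. The same bound applies to every later block of $t$ gossips, which proves the theorem. $\square$

**Corollary 1.** *Let $r=1$ and fix $0<\varepsilon<1$. Consider the algorithms for binary values that satisfy Assumption 1, are eventually correct up to size $n$, and have $\mathbb E(\tau)\le n^{2-\varepsilon}$ after every history of size $n$ ending with $n$ agents. For large $n$, their least number of states $s^*$ satisfies*
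$$\frac\varepsilon5\log_2n-3\le\log_2s^*\le4\log_2n+3 .$$

**Proof.** By Theorem 1, either $n<128s^4$ or $n^{2-\varepsilon}\ge n^2/(2400s^5)$. Each alternative implies the lower bound. The upper bound is Theorem 2 with $N=n$. $\square$

**Remark 3.** The exponent 2 in Theorem 1 is also tight. Give the agents of value 1 a single state, with estimate 1. Give the others three states: *zero* (the joining state), *one*, and *alert*, which has estimate 0. A recipient of value 0 becomes alert. An agent of value 1 turns any partner of value 0 into *one*, and an alert agent turns *one* into *zero*.

If an agent of value 1 is present, the system is settled after it has met everyone in two successive rounds. If all such agents have left, the last recipient stays alert, and the system is settled once it has met everyone. If there never was such an agent, all estimates are always 0. By the coupon collector bound, these four states give $\mathbb E(\tau)=O(n^2\log n)$.

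## VI. Discussion and Conclusion

For binary values and a size bound $n$, the memory of the counter algorithm in [1] can be reduced to $\Theta(\log n)$ bits without losing its guarantee at size $n$, and no further. With $o(\log n)$ bits, no algorithm in our model improves on the four-state rule by more than a factor $n^{o(1)}$ in the worst case. Three questions remain.

*Exact trade-off.* The constants in Corollary 1 do not match, and we do not know the best dependence on $s$ in Theorem 1.

*Typical histories.* The history in Theorem 1 needs particular outcomes of the random choices and may be very unlikely. An environment that observes the states can reach an equally hard configuration almost surely, by removing everyone but the collectors after each failed attempt. We do not prove a lower bound on the average over the outcomes of a schedule fixed in advance.

*Spurious resets.* For algorithms that never lose a correct consensus in a closed system, Theorem 1 bounds the time needed to reach consensus. For the others, it says that a wrong estimate remains possible for a long time, but not that it is likely. The trade-off between memory and the probability of such a reset is left open.
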